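\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NE}{\textsc{ne}\xspace}
\newcommand{\PoA}{\text{PoA}\xspace}

\title{Three Deviations Bound the Non-Bridge Links of a Player\\ in the Sum Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{sum network creation game} of Fabrikant et al., each of $n$ players pays $\alpha$ for every link she buys, plus the sum of her distances to the other players. \`Alvarez and Messegu\'e proved that, for suitable constants $R$ and $D$, no player of a \emph{Nash equilibrium} (\NE) of diameter greater than $D$ owns more than $\max(R,2n/\alpha+6)$ non-bridge links. They also proved that distances in an equilibrium are concentrated. We give short, self-contained proofs of stronger forms of both theorems.

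(i) For $0<\epsilon<1$, every \NE graph has an interval of length $4\alpha/(\epsilon n)+2$ that contains, for each node, its distances to at least $(1-\epsilon)n$ nodes.

(ii) In every \NE, whatever its diameter, each player owns at most $2(n-1)/\alpha+4$ non-bridge links. This is our main result. It follows from the equilibrium conditions for three explicit deviations and uses no earlier theorem.
\end{abstract}

\section{Introduction}

Fabrikant et al.\ \cite{FLMPS} proposed the sum network creation game as a model of networks built by selfish agents. Each agent wants to be close to all the others while paying for few links. Much of the work on the game concerns its \emph{Price of Anarchy} (\PoA), and this work has led to structural questions about equilibria. One of the most basic is how many links a single player can own. Bridges have to be excluded: for $\alpha\geq 1$, a star whose centre pays for all $n-1$ links is an equilibrium. For the remaining links, \`Alvarez and Messegu\'e \cite{AM20} obtained the bound $\max(R,2n/\alpha+6)$, with $R$ a constant, in equilibria of sufficiently large diameter. The purpose of this paper is to prove their theorem in about a page. The proof also removes the diameter assumption and the constant $R$.

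We begin by fixing the notation.

\subsection{Model and definitions}

The game has a set $V$ of $n\geq 2$ players and a link price $\alpha>0$. Player $u$ chooses a \emph{strategy} $s_u\subseteq V\setminus\{u\}$, and she \emph{owns} the link $uw$ for each $w\in s_u$. A profile $s=(s_u)_{u\in V}$ determines the undirected graph $G$ on $V$ whose edges are the links owned by somebody. The cost of $u$ is
\[
c_u(s)=\alpha|s_u|+\sum_{z\in V}d_G(u,z),
\]
where the distance $d_G$ is infinite between different components. We abbreviate $d_G$ to $d$, and keep the subscript for graphs that result from a deviation.

The profile is a \emph{Nash equilibrium} (\NE) if no player can lower her cost by changing her own strategy. It is a \emph{buying} \NE if no player can do so by only adding links. We then call $G$ a \NE graph or a buying \NE graph, respectively. Every \NE is a buying \NE. Every buying \NE graph is connected, since a player obtains a finite cost by buying all her links. The \PoA is the largest total cost of a \NE divided by the smallest total cost of any profile.

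An edge is a \emph{bridge} if it lies on no cycle. A \emph{non-trivial biconnected component} is a maximal connected subgraph that has at least three nodes and no cut vertex of its own. A \emph{shortest-path tree} rooted at $v$ is a spanning tree of $G$ that preserves all distances from $v$. Such a tree contains every edge incident to $v$.

\subsection{Historical overview}

Demaine et al.\ \cite{DHMZ} showed that the \PoA is $2^{O(\sqrt{\log n})}$ in general, and constant when $\alpha=O(n^{1-\delta})$ for a fixed $\delta>0$. It is also constant for $\alpha>(1+\delta)n$ \cite{AM19}. At still higher prices all equilibria are trees: Bil\`o and Lenzner \cite{BL} proved this for $\alpha>4n-13$ and $n\geq4$, and Dippel and Vetta \cite{DV} for $\alpha>2n$. A recent preprint of Alimi et al.\ \cite{ABGL} disproves the conjecture that the \PoA is constant at all prices, by constructing equilibria of unbounded diameter with $\alpha=o(n)$.

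Alon et al.\ \cite{ADHL} introduced \emph{distance-uniform} graphs in their study of swap equilibria. \`Alvarez and Messegu\'e carried this notion over to the present game, first for $\alpha<n/C$ with $C>4$ \cite{AM17} and then for general $\alpha$ \cite[Theorem 2.2]{AM20}.

The bound on non-bridge links is Theorem 3.1 of \cite{AM20}, and we know of no other proof of it. The proof given there has three stages. First, Wei's bound on the independence number, applied to an auxiliary graph, shows that a player owns $O(1+(n/\alpha)^2)$ links in each biconnected component. Second, this estimate is made linear by averaging over deviations towards triples of nodes, and the error terms are controlled with the two diameter theorems of \cite{DHMZ}. Third, results of \cite{AM19,BL} are used to show that an equilibrium of large diameter has at most one non-trivial biconnected component.

Several of our ingredients come from this literature. Selling some links while buying one new link is a standard deviation; see \cite{AEEMR,MS13,BL,AM19,DV}. Rerouting through an edge between two subtrees, or between similar sets, is used in \cite{AM19,AM20,DV}. From \cite{AM20} we take the idea of choosing a distant endpoint for the new link and letting that endpoint consider the reverse purchase. Finally, Lemma~\ref{lem:split} is the classical argument, going back to Ore \cite{Ore}, that a graph without isolated nodes splits into two dominating sets.

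\subsection{Our contribution}

(i) In Sect.~\ref{sec:uniform} we prove the distance-uniformity theorem for buying equilibria and $0<\epsilon<1$. With $x_\epsilon=4\alpha/(\epsilon n)+1$, the interval $[r-x_\epsilon,r+x_\epsilon]$ of \cite{AM20} shrinks to $[r-1,r+x_\epsilon)$. The proof is a single averaging step.

(ii) In Sect.~\ref{sec:links} we prove that each player of any \NE owns at most $2(n-1)/\alpha+4$ non-bridge links. The new step is to sell these links in \emph{two separate batches}, read off from a shortest-path tree rooted at their owner. Whichever batch is sold, the subtree below each sold link is adjacent to a subtree whose link is kept, so all detours are short. Moreover, each destination is affected by at most one batch, so selling twice does not double the leading term. None of the three stages described above is needed.

The uniqueness of the non-trivial biconnected component thus plays no role in our proof. Since it is of independent interest, Subsect.~\ref{subsec:unique} derives it for \NE graphs of diameter greater than $30$. That is the only one of our theorems whose proof uses an outside result, namely the tree theorem of \cite{BL}.

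\section{Distance-uniformity of buying equilibria}
\label{sec:uniform}

For nodes $u,v,z$ of a connected graph $G$, let
\[
g_{u,v}(z)=\max\{0,\ d(u,z)-d(v,z)-1\}.
\]
This is the distance to $z$ that $u$ saves by buying a link to $v$. The following standard fact says that the total saving cannot exceed the price.

\begin{lemma}\label{lem:buy}
In a buying \NE graph, $\sum_{z\in V}g_{u,v}(z)\leq\alpha$ for all $u,v\in V$.
\end{lemma}

\begin{proof}
If $u$ and $v$ are equal or adjacent, every term is zero. Otherwise $u$ can pay $\alpha$ for the link $uv$, after which her distance to $z$ is $\min\{d(u,z),1+d(v,z)\}=d(u,z)-g_{u,v}(z)$. This deviation does not lower her cost.
\end{proof}

As in \cite{AM20}, we combine this inequality with the symmetry of the distance. We apply it directly to two extreme quantiles, which avoids any counting of distance layers.

\begin{theorem}\label{thm:uniform}
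Let $G$ be a buying \NE graph, let $0<\epsilon<1$, and put $x_\epsilon=4\alpha/(\epsilon n)+1$. There is an integer $r\geq1$ such that, for every node $u$, at least $(1-\epsilon)n$ nodes $z$ satisfy
\[
r-1\leq d(u,z)<r+x_\epsilon .
\]
In particular, these distances lie in $[r-x_\epsilon,r+x_\epsilon]$.
\end{theorem}

\begin{proof}
Let $a$ be the largest integer such that, for some node $p$, the set $P=\{y\mid d(p,y)\geq a\}$ has more than $\epsilon n/2$ elements. Let $b$ be the smallest integer such that, for some node $q$, the set $Q=\{z\mid d(q,z)\leq b\}$ has more than $\epsilon n/2$ elements. Both integers exist and lie between $0$ and the diameter of $G$. By their choice, every node has at most $\epsilon n/2$ nodes at distance greater than $a$, and at most $\epsilon n/2$ at distance less than $b$. Hence it has at least $(1-\epsilon)n$ nodes at a distance in $[b,a]$.

For $y\in P$ and $z\in Q$,
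\[
a-b-2\leq\bigl(d(p,y)-d(z,y)-1\bigr)+\bigl(d(y,z)-d(q,z)-1\bigr)\leq g_{p,z}(y)+g_{y,q}(z).
\]
Average over $(y,z)\in P\times Q$. Applying Lemma~\ref{lem:buy} to the first term with $z$ fixed, and to the second with $y$ fixed, we get
\[
a-b-2\leq\frac{\alpha}{|P|}+\frac{\alpha}{|Q|}<\frac{4\alpha}{\epsilon n}=x_\epsilon-1 .
\]
So $r=b+1$ satisfies $[b,a]\subseteq[r-1,r+x_\epsilon)$.
\end{proof}

Following \cite{ADHL}, call a graph \emph{$\epsilon$-distance-almost-uniform} if, for some $j$, every node has at least $(1-\epsilon)n$ nodes at distance $j$ or $j+1$.\footnote{The two layers are counted together, as in the introduction of \cite{AM20}. The formula in Sect.~2 of that paper has a maximum over the two layers in place of their union. We use the union throughout.} The power $G^k$ joins two distinct nodes when their distance in $G$ is at most $k$. The exponent in \cite{AM20} is $2x_\epsilon$; half of it, rounded up, is enough.

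\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:uniform}, $G^k$ is $\epsilon$-distance-almost-uniform for every integer $k\geq x_\epsilon$.
\end{corollary}

\begin{proof}
A distance $t$ in $G$ becomes $\lceil t/k\rceil$ in $G^k$. An integer $t\in[r-1,r+x_\epsilon)$ satisfies $r-1\leq t\leq r-1+k$. Thus $\lceil t/k\rceil\in\{j,j+1\}$ with $j=\lceil (r-1)/k\rceil$.
\end{proof}

\section{The number of non-bridge links of a player}
\label{sec:links}

The argument has two steps.

(1) We split the non-bridge links of a player into two batches (Subsect.~\ref{subsec:branches}).

(2) We let her exchange either batch for a single link to a farthest node $u$. Her losses are bounded in terms of what $u$ would save by buying that link, and Lemma~\ref{lem:buy} bounds this saving (Subsect.~\ref{subsec:sell}).

Together they give the main result.

\begin{theorem}\label{thm:main}
For every $\alpha>0$, each player of a \NE owns at most $\dfrac{2(n-1)}{\alpha}+4$ non-bridge links.
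\end{theorem}

This quantity is less than $2n/\alpha+6$, so Theorem 3.1 of \cite{AM20} follows with any choice of the constants $R$ and $D$. The order $n/\alpha$ cannot be improved. For instance, at $\alpha=1$ the complete graph, with each link bought once, is a \NE even if one player owns all her $n-1$ links. As observed in \cite{AM20}, the cliques of stars of \cite{AEEMR} give a player with $n/\alpha-1$ non-bridge links at larger prices.

\subsection{Branches and batches}
\label{subsec:branches}

Fix a \NE with graph $G$, a player $v$, and a shortest-path tree $T$ rooted at $v$. We have to bound the size of
\[
L=\{w\in s_v\mid vw\text{ is not a bridge}\}.
\]
Every neighbour $w$ of $v$ is a child of $v$ in $T$. Its \emph{branch} $B_w$ consists of $w$ and the descendants of $w$. The branches partition $V\setminus\{v\}$, and each $z\in B_w$ is joined to $w$ by a path of length $d(v,z)-1$ inside $B_w$. For a set $F$ of neighbours of $v$, write $B(F)=\bigcup_{w\in F}B_w$. Two distinct neighbours $w,w'$ of $v$ \emph{touch} if some edge of $G$ joins $B_w$ to $B_{w'}$.

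\begin{lemma}\label{lem:split}
The set $L$ is the disjoint union of two sets $F_1,F_2$, possibly empty, such that for $i=1,2$ every $w\in F_i$ touches a neighbour of $v$ that is not in $F_i$.
\end{lemma}

\begin{proof}
Every $w\in L$ touches some neighbour of $v$. Otherwise $vw$ would be the only edge leaving $B_w$, and hence a bridge. Let $F_1$ be a maximal subset of $L$ in which no two nodes touch, and let $F_2=L\setminus F_1$. A neighbour touched by a node of $F_1$ lies outside $F_1$. By maximality, each node of $F_2$ touches a node of $F_1$.
\end{proof}

\subsection{The cost of selling a batch}
\label{subsec:sell}

Let $u$ be a node farthest from $v$, and put $\rho=d(u,v)\geq1$ and $g=g_{u,v}$. For $i=1,2$, let $G_i$ be the graph obtained when $v$ changes her strategy to $(s_v\setminus F_i)\cup\{u\}$. It contains $vu$ and all edges of $G$, except possibly the edges $vw$ with $w\in F_i$. This also holds if $u$ is already a neighbour of $v$.

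\begin{proposition}\label{prop:loss}
For $i=1,2$ and every node $z$,
\[
d_{G_i}(v,z)-d(v,z)\leq
\begin{cases}
2+2g(z)&\text{if }z\in B(F_i),\\
0&\text{otherwise.}
\end{cases}
\]
\end{proposition}

\begin{proof}
If $z\notin B(F_i)$, the path of $T$ from $v$ to $z$ survives in $G_i$. So let $z\in B_w$ with $w\in F_i$, and fix a shortest path from $u$ to $z$ in $G$.

(A) \emph{The path avoids $v$.} Then it survives in $G_i$, and $v$ reaches its first node by the link $vu$. Hence
\[
d_{G_i}(v,z)\leq 1+d(u,z)\leq d(v,z)+2+g(z).
\]

(B) \emph{The path passes through $v$.} Then $d(u,z)=\rho+d(v,z)$, so $g(z)=\rho-1$. By Lemma~\ref{lem:split} there is an edge $xy$ with $y\in B_w$ and $x\in B_{w'}$ for some $w'\notin F_i$. Follow $T$ from $v$ to $x$, cross to $y$, and then go inside $B_w$ from $y$ to $w$ and from $w$ to $z$. This walk lies in $G_i$. No node is farther than $\rho$ from $v$ in $G$, so
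\[
d_{G_i}(v,z)\leq \rho+1+(\rho-1)+\bigl(d(v,z)-1\bigr)=d(v,z)+1+2g(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The deviation leading to $G_i$ lowers the amount that $v$ pays for links by at least $(|F_i|-1)\alpha$. It does not lower her cost, so Proposition~\ref{prop:loss} gives
\[
(|F_i|-1)\alpha\leq\sum_{z\in B(F_i)}\bigl(2+2g(z)\bigr),\qquad i=1,2.
\]
The sets $B(F_1)$ and $B(F_2)$ are disjoint subsets of $V\setminus\{v\}$. Adding the two inequalities and using Lemma~\ref{lem:buy}, we obtain
\[
(|L|-2)\alpha\leq 2(n-1)+2\sum_{z\in V}g(z)\leq 2(n-1)+2\alpha .
\]
Therefore $|L|\leq 2(n-1)/\alpha+4$.
\end{proof}

\subsection{Uniqueness of the non-trivial biconnected component}
\label{subsec:unique}

The proof of the main theorem is now complete. We add a short proof of the remaining structural statement of \cite{AM20}, their Theorem 3.7, with $30$ in place of their diameter threshold $1988$. A related result for $2$-edge-connected components is due to Mihal\'ak and Schlegel \cite{MS12}. The deviations are of the kind used at cut vertices in \cite{AM19,AM20}. Like \cite{AM20}, we rely on the theorem of Bil\`o and Lenzner \cite{BL}: \emph{if $n\geq4$ and $\alpha>4n-13$, then every \NE graph is a tree.}

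\begin{theorem}
A \NE graph of diameter greater than $30$ has at most one non-trivial biconnected component.
\end{theorem}

\begin{proof}
Suppose that a \NE graph $G$ has two. Then $n\geq5$ and $G$ is not a tree, so $\alpha<4n$. Some cut vertex $v$ separates the two, so $G-v$ has two connected components each of which, together with $v$, contains a cycle. Let $X$ be the node set of the smaller one. Then $|X|<n/2$, and every path from $X$ to $V\setminus X$ contains $v$.

If $p\in X$, then $g_{p,v}(z)=d(p,v)-1$ for all $z\notin X$. Lemma~\ref{lem:buy} gives $(d(p,v)-1)n/2\leq\alpha<4n$, so $d(p,v)\leq8$.

Let $T$ be a shortest-path tree rooted at $v$. A cycle in $X\cup\{v\}$ has an edge $xy$ outside $T$, owned by $x$, say. Both ends are in $X$, because $T$ contains all edges at $v$. If $x$ sells this link, $T$ survives. Hence her distances to the nodes outside $X$ do not change. Her distances to the other nodes of $X$ remain at most $16$, so each grows by at most $15$. It follows that $\alpha\leq15(|X|-1)$.

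Finally, if $q\notin X\cup\{v\}$, then $g_{q,v}(z)=d(q,v)-1$ for all $z\in X$. Lemma~\ref{lem:buy} gives $(d(q,v)-1)|X|\leq\alpha<15|X|$, so $d(q,v)\leq15$. Every node is thus within distance $15$ of $v$, and the diameter is at most $30$.
\end{proof}

\section{Conclusions}

The bound on the non-bridge links of a player depends on just three equilibrium conditions: two for the player herself, and one for a node farthest from her. This is why it holds at every price and every diameter, with no information about the biconnected components. The same buying inequality that supplies the third condition also yields distance-uniformity. The examples in Sect.~\ref{sec:links} and Theorem~\ref{thm:main} place the best possible coefficient of $n/\alpha$ between $1$ and $2$, and we do not know its exact value.

\begin{thebibliography}{99}

\bibitem{AEEMR} S.~Albers, S.~Eilts, E.~Even-Dar, Y.~Mansour and L.~Roditty. On Nash equilibria for a network creation game. In \emph{Proc.\ SODA}, 2006.

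\bibitem{ABGL} M.~Alimi, D.~Bil\`o, H.~Gawendowicz and P.~Lenzner. The price of anarchy of the sum network creation game is not constant. arXiv:2612.27395, 2026.

\bibitem{ADHL} N.~Alon, E.~D. Demaine, M.~Hajiaghayi and T.~Leighton. Basic network creation games. \emph{SIAM J.\ Discrete Math.} 27(2), 2013.

\bibitem{AM17} C.~\`Alvarez and A.~Messegu\'e. Network creation games: structure vs anarchy. arXiv:1706.09132, 2017.

\bibitem{AM19} C.~\`Alvarez and A.~Messegu\'e. On the price of anarchy for high-price links. arXiv:1909.09799, 2019.

\bibitem{AM20} C.~\`Alvarez and A.~Messegu\'e. New insights into the structure of equilibria for the network creation game. arXiv:2012.14254, 2020.

\bibitem{BL} D.~Bil\`o and P.~Lenzner. On the tree conjecture for the network creation game. In \emph{Proc.\ STACS}, 2018. arXiv:1710.01782.

\bibitem{DHMZ} E.~D. Demaine, M.~Hajiaghayi, H.~Mahini and M.~Zadimoghaddam. The price of anarchy in network creation games. \emph{ACM Trans.\ Algorithms} 8(2), Article 13, 2012.

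\bibitem{DV} J.~Dippel and A.~Vetta. One $n$ remains to settle the tree conjecture. arXiv:2310.08663, 2023.

\bibitem{FLMPS} A.~Fabrikant, A.~Luthra, E.~Maneva, C.~H. Papadimitriou and S.~Shenker. On a network creation game. In \emph{Proc.\ PODC}, 2003.

\bibitem{MS12} M.~Mihal\'ak and J.~C. Schlegel. Asymmetric swap-equilibrium: a unifying equilibrium concept for network creation games. In \emph{Proc.\ MFCS}, 2012.

\bibitem{MS13} M.~Mihal\'ak and J.~C. Schlegel. The price of anarchy in network creation games is (mostly) constant. \emph{Theory Comput.\ Syst.} 53(1), 2013.

\bibitem{Ore} O.~Ore. \emph{Theory of Graphs}. AMS Colloquium Publications 38, 1962.

\end{thebibliography}

\end{document}
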